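# Nearly Stable Bandit Learning Separates Uniqueness Conditions in Many-to-one Matching Markets

Claude

*Autonomous unpublished manuscript*

## Abstract

For many-to-one markets with $N$ agents and $K$ arms, the MO-UCB-D4 algorithm has a stated regret bound of $O(NK\log T/\Delta^2)$ under three nested uniqueness conditions: *Serial Dictatorship*, *SPC* and the $\tilde\alpha$-*condition*. Here $T$ is the horizon and $\Delta$ is the smallest gap between an agent's stable arm and another arm. Later algorithms remove the product $NK$ by exploring through very unstable matchings. We determine the best regret when cumulative instability, the total gain that agents forgo by not forming blocking pairs, must scale as $\log T/\Delta$.

For $K\ge3$ arms of equal capacity $N/K\ge2$, as $T\to\infty$ and then $\Delta\to0$, the optimal worst-case regret is $\Theta((N+K^2)\log T/\Delta^2)$ under Serial Dictatorship or SPC. It is $\Theta(NK\log T/\Delta^2)$ under the $\tilde\alpha$-condition, formulated through each arm's least preferred member. The lower bounds hold for centralized and decentralized policies. The upper bounds use a centralized algorithm that knows the arm preferences, the horizon and which condition holds.

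## 1 Introduction

On a recruitment platform, workers learn which company suits them by trying several. A trial affects other people: it displaces an employee at one company and leaves a vacancy at another. If the platform ignores these effects, it produces assignments that a worker and a company would both gladly abandon. If it lets the market respond, one trial can move many workers and spoil other trials. We ask how fast a market can learn while remaining nearly stable.

Our starting point is *Bandit Learning in Many-to-one Matching Markets with Uniqueness Conditions*, cited below as (MO). That paper introduces the $\tilde\alpha$-condition as a generalization of Serial Dictatorship (SD) and the Sequential Preference Condition (SPC). It states one regret bound, $O(NK\log T/\Delta^2)$, for all three, and leaves open whether the factors $N$ and $K$ are necessary.

For regret alone the product is unnecessary. With equal capacities, round-robin exploration gives $O(K\log T/\Delta^2)$ (Kong & Li, 2024; see Appendix D). Round-robin, however, disregards blocking pairs throughout exploration. We charge each round the sum of the agents' best gains from blocking, in the spirit of Jagadeesan et al. (2021). A policy is *nearly stable* if its regret is subpolynomial and this charge grows as $\log T/\Delta$ rather than $\log T/\Delta^2$.

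For $K\ge3$ arms of equal capacity $q=N/K\ge2$, we obtain the following worst-case coefficients of $\log T/\Delta^2$ for small $\Delta$. The upper bounds are centralized.

| Condition | Regret alone | Regret of nearly stable policies |
|---|---|---|
| SD | $O(K)$ | $\Theta(N+K^2)$ |
| SPC | $O(K)$ | $\Theta(N+K^2)$ |
| $\tilde\alpha$ (Definition 2 below) | $O(K)$ | $\Theta(NK)$ |

Thus no nearly stable policy improves the rate of (MO) under its own condition. Under SPC the rate improves by a factor of order $\min\{q,K\}$, which can reach $\sqrt N$. The entire loss occurs in the step from SPC to the $\tilde\alpha$-condition.

## 2 Setting

There are $N$ agents and $K\ge2$ arms with capacities $q_k\ge1$. Throughout, $\sum_kq_k=N$. Arm $k$ has a known strict ranking $\succ_k$ of the agents. When matched to $k$, agent $j$ receives an independent reward from a fixed distribution on $[0,1]$ with unknown mean $\mu_{jk}>0$. The means of each agent are distinct.

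A matching $M$ assigns each agent an arm or $\emptyset$, within the capacities, and $\mu_{j\emptyset}=0$. It is *full* if every agent has an arm. The agents assigned to an arm are its *members*. For a full matching $m$, we write $w_k$ for the least preferred member of $k$.

Arm $k$ is *open* to $j$ at $M$ if fewer than $q_k$ of its members rank strictly above $j$, and *closed* otherwise. The blocking gain of $j$ is
$$g_j(M)=\max\{\mu_{jk}:k\text{ is open to }j\}-\mu_{j,M(j)}\ \ge0 .$$
A matching is stable exactly when all these gains vanish. Every stable matching is full.

A policy chooses $M_t$ from the past observations of all agents. It may randomize and may know $T$. Every decentralized algorithm is such a policy, with $M_t$ the set of accepted proposals. When the stable matching $m^*$ is unique, define
$$R_j(T)=\mathbb E\sum_{t\le T}(\mu_{j,m^*(j)}-\mu_{j,M_t(j)}),\qquad R(T)=\max_jR_j(T),$$
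$$U(T)=\mathbb E\sum_{t\le T}\mathbf 1\{M_t\ne m^*\},\qquad I(T)=\mathbb E\sum_{t\le T}\sum_jg_j(M_t).$$
Here $U$ counts unstable rounds, and $I$ is the *cumulative instability*. Clearly $R\le U$.

Put $\Delta_{jk}=|\mu_{j,m^*(j)}-\mu_{jk}|$. As in (MO), the gap is $\Delta=\min_{j,\,k\ne m^*(j)}\Delta_{jk}$. The smallest difference between any two means of one agent is denoted by $\delta$.

DA denotes agent-proposing deferred acceptance. We use two standard facts, valid for any number of agents (Gale & Shapley, 1962; Roth & Sotomayor, 1990). Its outcome is stable for the submitted rankings and independent of the order of proposals. Deleting an agent makes no remaining agent worse off.

## 3 Algorithm

The algorithm guesses the stable matching and tests the guess. In a test, a few agents try other arms and DA rearranges everyone else.

Fix a full matching $m$. Draw an edge $i\to j$ between agents when $i\succ_{m(j)}j$, meaning that $j$'s arm prefers $i$. Write $i\leadsto j$ if there is a directed path from $i$ to $j$, possibly of length zero.

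**Definition 1.**

- A *probe* is a pair $(e,k)$ with $k\ne m(e)$ and $e\succ_kw_k$.
- It is *exposed* if there is no agent $i\succ_ke$ with $e\leadsto i$.
- Arm $l$ *threatens* it if $w_l\leadsto i$ for some $i\succ_ke$.
- A *batch* is a set of exposed probes whose agents are distinct members of one arm, whose target arms are distinct, and in which no target arm threatens any probe.

Every probe has $e\to w_k$, so an exposed probe is not threatened by its own target. Every subset of a batch is a batch.

For a set $B$ of probes with distinct agents, let $M_B$ be the outcome of DA after moving $k$ to the top of $e$'s ranking for each $(e,k)\in B$.

The *test plan* of $m$ depends on the assumed condition, defined in Section 4.1. Under SPC it consists of the nonempty sets returned by Algorithm 2. Under the $\tilde\alpha$-condition it consists of all probes, each as a singleton.

A *sweep* rotates the agents through the $N$ seats in $N$ rounds and records one sample of every agent–arm pair. Let $\varepsilon_n=2\sqrt{\log T/n}$.

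---

**Algorithm 1** PROBE-DA

**Input:** horizon $T$; condition $\mathcal C\in\{\mathrm{SPC},\tilde\alpha\}$. Stop after round $T$.

1. **Survey.** Perform $\lceil\sqrt{\log T}\rceil$ sweeps and rank arms by empirical means, breaking ties arbitrarily. If these rankings violate $\mathcal C$, go to Step 4. Otherwise let $m$ be their DA outcome.
2. **Test.** For each set $B$ in the plan of $m$, repeat for $n=1,2,\dots$ until $B$ is empty:
   - Play $M_B$, computed from the survey rankings, and then play $m$.
   - For each $(e,k)\in B$, let $D_n$ be $e$'s reward under $m$ minus its reward under $M_B$, averaged over these $n$ repetitions.
   - If $D_n>\varepsilon_n$, remove the probe from $B$. If $D_n<-\varepsilon_n$, go to Step 4.
3. **Commit.** Play $m$ in all remaining rounds.
4. **Fallback.** Perform fresh sweeps until, after $n$ of them, any two empirical means of each agent differ by more than $\varepsilon_n$. Play the DA outcome of the resulting rankings in all remaining rounds.

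---

**Algorithm 2** SCHEDULE

**Input:** a full matching $m$. For each arm $h$, process the exposed probes of its members as follows.

1. Let $\nu(k)$ be the number of members $e$ of $h$ with $e\leadsto w_k$.
2. Sort the arms by nondecreasing $\nu$. Let $\pi(k)\in\{1,\dots,K\}$ be the position of $k$, and put $\tau(k)=\nu(k)+\pi(k)$.
3. For $s=q_h+K,\dots,1$, build a set $B_{h,s}$. Visit the arms with $\tau(k)\ge s$ in increasing order of $\tau$. Arm $k$ considers its unscheduled probes whose agents do not yet appear in $B_{h,s}$. If there are any, it adds the one whose agent it ranks **lowest**.

---

## 4 Results

### 4.1 Uniqueness Conditions

**Definition 2.** A market satisfies:

- **SD** if all arms have the same ranking.
- **SPC** if there are a full matching $m$ and an order $j_1,\dots,j_N$ of the agents such that, for all $s<t$,
$$j_s\succ_{m(j_s)}j_t\quad\text{and}\quad\mu_{j_s,m(j_s)}\ge\mu_{j_s,m(j_t)}.$$
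- The **$\tilde\alpha$-condition** if there are a stable matching $m$ and two orders of the arms with the following properties. In the *left order*, every agent prefers its own arm to all later arms. In the *right order*, $w_k\succ_kw_l$ whenever $k$ precedes $l$.

The last item is Definition 2 of (MO), with each arm's least preferred member listed first in its block. Appendix D comments on this reading. All three conditions depend only on rankings.

**Lemma 1.** *SD implies SPC, and SPC implies the $\tilde\alpha$-condition. Under either of the last two, the matching $m$ in Definition 2 is the unique stable matching.*

These relations are stated in (MO). We verify them for Definition 2 in Appendix C, so that our proofs do not depend on that paper. Set
$$\rho_{\mathrm{SD}}=\rho_{\mathrm{SPC}}=N+K^2,\qquad\rho_{\tilde\alpha}=NK.$$

**Theorem 1.** *Let $\mathcal C\in\{\mathrm{SPC},\tilde\alpha\}$, with arbitrary capacities summing to $N$.*

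*(i) For every full matching, Algorithm 2 partitions the exposed probes into at most $N+K^2$ batches. Hence every test plan has at most $\rho_{\mathcal C}$ sets.*

*(ii) Suppose the market satisfies $\mathcal C$ and $m$ is full. If $\mu_{ek}<\mu_{e,m(e)}$ for every probe in the plan of $m$, then $m=m^*$.*

*(iii) Suppose the market satisfies $\mathcal C$ and $B$ is contained in one set of the plan of $m^*$. Then $M_B(e)=k$ for every $(e,k)\in B$, and*
$$\sum_jg_j(M_B)\le\sum_{(e,k)\in B}\Delta_{ek}.$$

The proof is in Appendix C.

### 4.2 Theoretical Results of Regret

**Theorem 2** (Upper bound). *Let the capacities sum to $N$, let the market satisfy $\mathcal C\in\{\mathrm{SPC},\tilde\alpha\}$, and let $T\ge3$. The centralized Algorithm 1 with input $\mathcal C$ satisfies*
$$R(T)\le U(T)\le\frac{17\rho_{\mathcal C}\log T}{\Delta^2}+\eta,\qquad I(T)\le\frac{17NK\log T}{\Delta}+N\eta,$$
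*where $\eta=N\lceil\sqrt{\log T}\rceil+113N^2K^2/\delta^6$.*

Fix the capacities. A policy is *uniformly good on $\mathcal C$* if $\max\{R(T),0\}=o(T^a)$ for every $a>0$ and every Bernoulli market satisfying $\mathcal C$. Nothing is required outside $\mathcal C$.

**Theorem 3** (Lower bound). *Let $K\ge3$, let all capacities equal $q=N/K$, and let $0<\Delta\le1/16$. Let $\mathcal C$ be one of the three conditions, with $q\ge2$ if $\mathcal C=\tilde\alpha$. There is a Bernoulli market in $\mathcal C$ with gap $\Delta$ on which every policy that is uniformly good on $\mathcal C$ satisfies*
$$\liminf_{T\to\infty}\ \frac{\Delta^2}{\log T}\left(\frac{R(T)}{\rho_{\mathcal C}}+\frac{I(T)}{NK}\right)\ge\frac1{3000}.$$
*For $\mathcal C=\tilde\alpha$, this market can be chosen to satisfy SPC.*

To push its regret coefficient well below $\rho_{\mathcal C}$, a policy must therefore accept instability of order $NK\log T/\Delta^2$. The last sentence of the theorem also rules out adaptation: a policy that covers the whole $\tilde\alpha$ class faces the larger bound even on an SPC market.

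Formally, a policy is *nearly stable on $\mathcal C$* if it is uniformly good and there is a constant $A=A(N,K)$ with $\limsup_TI(T)/\log T\le A/\Delta$ throughout $\mathcal C$. Its *regret coefficient* is
$$\limsup_{\Delta\to0}\ \sup_{\text{markets in }\mathcal C\text{ with gap }\Delta}\ \limsup_{T\to\infty}\frac{\Delta^2R(T)}{\log T}.$$

**Corollary 1.** *Let $K\ge3$ and let all capacities equal $N/K\ge2$. For each of the three conditions, the infimum of the regret coefficient over nearly stable centralized policies lies between $\rho_{\mathcal C}/3000$ and $17\rho_{\mathcal C}$.*

*Proof.* Theorem 2 gives the upper bound, using input SPC for SD. In Theorem 3, the instability term contributes at most $A\Delta/(NK)$, which tends to zero with $\Delta$. ∎

**Proof Sketch of Theorem 3.** We construct markets with $\Omega(NK)$ pairs that must each be sampled $\Omega(\log T/\Delta^2)$ times. In every matching, each such sample is charged either to an agent with a large blocking gain or to a displaced member of a fixed set $V$. Without large instability, some agent in $V$ thus suffers regret $\Omega(NK\log T/(|V|\Delta^2))$. Under SD we achieve $|V|\le\min\{q,K\}$. Under the $\tilde\alpha$-condition we achieve $|V|=2$. Complete proofs of Theorems 2 and 3 are in Appendix B.

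## 5 Difficulties and Solutions

**From one probe to many.** Probes interfere in two ways. A vacancy left by one prober can open a much better arm to another. An agent displaced by one prober can start a rejection chain that ejects another. Taking all probers from one arm prevents the first effect. For the second, we show that any arm threatening a probe lies well below its target in the order $\tau$. The distance between them leaves enough steps to schedule the probe safely.

**From SPC to the $\tilde\alpha$-condition.** SPC constrains every seat, and this lets a learner skip all probes that are not exposed. The right order of the $\tilde\alpha$-condition constrains only each arm's least preferred member. With capacity at least two, an agent can enter an arm without becoming that member. A probe whose success would violate SPC may then be consistent with the $\tilde\alpha$-condition, so it has to be tested. Market C in Appendix B has $\Omega(NK)$ pairs to test, and at most two of them can be sampled together without a large blocking gain.

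## 6 Conclusions

For $K\ge3$ arms of equal capacity $N/K\ge2$, the optimal regret coefficient of nearly stable centralized learning is of order $N+K^2$ under SD and SPC, and of order $NK$ under the $\tilde\alpha$-condition. The lower bounds also bind decentralized algorithms. We leave open whether the upper bounds can be attained from private accept/reject feedback alone, and we do not claim that MO-UCB-D4 is nearly stable.

## A Related Works

Bounds of order $NK\log T/\Delta^2$ were obtained for centralized UCB by Liu et al. (2020), under SD by Sankararaman et al. (2021), and under the $\alpha$-condition of Karpov (2019) by Basu et al. (2021). The paper (MO) carries the last result to many-to-one markets, where the form of SPC used here is due to Reny (2021). Zhang et al. (2022) and Kong & Li (2023, 2024) remove the factor $N$ by coordinated exploration. Kong et al. (2024) sharpen the one-to-one bounds in terms of pairwise gaps.

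The closest lower bound is the $\Omega(N\log T/\Delta^2)$ bound of Sankararaman et al. (2021). We use their idea that forced exploration by highly ranked agents displaces lower ones, and Market A is a variant of their example. Basu (2025) gives an instance-dependent lower bound on the number of unstable rounds. Xu et al. (2026) describe how exploration schedules divide regret among agents under SD. These bounds do not constrain the size of blocking gains.

Jagadeesan et al. (2021) measure instability by the subsidy needed to stabilize a matching. Our measure is the version in which only agents are subsidized. Cen & Shah (2022) study how costs and transfers affect the compatibility of stability and low regret. Vacancy chains are classical (Blum et al., 1997), and the counting in Appendix C.2 follows the kernel argument of Galvin (1995). To our knowledge, the $NK$ lower bound, the $N+K^2$ rate and the resulting separation are new.

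## B Analysis of Regret

### B.1 Proof for Theorem 2

Condition on the survey. If Step 2 is reached, Theorem 1(iii) applied to the survey rankings shows that every prober obtains its target. Each comparison in Step 2 or Step 4 therefore averages fresh independent differences in $[-1,1]$.

There are at most $NK^2$ comparisons. By Hoeffding's inequality, an average of $n$ differences is more than $\varepsilon_n$ from its mean with probability at most $2T^{-2}$. Let $\mathcal E$ be the event that this happens for no comparison and no $n\le T$. Then $\mathbb P(\mathcal E^c)\le2NK^2/T$.

On $\mathcal E$, no comparison is decided wrongly. One with true gap $d$ is decided once $2\varepsilon_n<d$, hence within $17\log T/d^2$ samples. By Theorem 1(ii), a commitment in Step 3 is to $m^*$. A commitment in Step 4 uses the true rankings, so it is also to $m^*$.

Suppose $\mathcal E$ holds and the survey rankings are correct. Then $m=m^*$ and Step 4 is never reached. Each of the at most $\rho_{\mathcal C}$ sets causes at most $17\log T/\Delta^2$ unstable rounds. A probe $(e,k)$ takes part in at most $17\log T/\Delta_{ek}^2$ of them. By Theorem 1(iii), the instability of Step 2 is at most
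$$\sum_{(e,k)}\frac{17\log T}{\Delta_{ek}}\le\frac{17NK\log T}{\Delta}.$$

By Hoeffding's inequality for adjacent arms in each true ranking, the survey is wrong with probability at most $NK\exp(-\delta^2\sqrt{\log T}/2)$. In that case, on $\mathcal E$, the tests and the fallback sweeps last at most $17(2NK+N)\log T/\delta^2$ rounds. Since $x^2e^{-\delta^2x/2}\le16/(e^2\delta^4)$ for $x\ge0$, this adds at most $111N^2K^2/\delta^6$ unstable rounds in expectation.

The event $\mathcal E^c$ adds at most $2NK^2$ more, and the survey adds at most $N\lceil\sqrt{\log T}\rceil$. These three contributions total at most $\eta$. Each round has instability at most $N$, which gives both bounds. ∎

### B.2 Forced Exploration

**Lemma 2.** *Let a policy be uniformly good on $\mathcal C$. Let two Bernoulli markets in $\mathcal C$ differ only in the mean of $(e,k)$, which is $p$ in the first and $p'$ in the second, with $p,p'\in(0,1)$. Suppose this pair belongs to the stable matching of the second market only. If $n_{ek}$ counts the rounds in which it is matched, then in the first market*
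$$\liminf_{T\to\infty}\frac{\mathbb E\,n_{ek}}{\log T}\ge\frac1{\mathrm{kl}(p,p')}.$$

*Proof.* Regret can be negative, so we first show that $U(T)=o(T^a)$ for all $a>0$ in every Bernoulli market in $\mathcal C$.

Let $U_s$ be the expected number of rounds in which some $m^*$-member of the first $s$ arms of the left order is away from its arm. Consider a member $j$ of arm $s+1$. In those rounds $j$ gains at most $1$ over $m^*$. In any other round, all arms that $j$ prefers are filled by their own members. So $j$ gains nothing, and if it is away it loses at least some constant $\gamma>0$ depending on the market. Hence
$$U_{s+1}\le U_s+\sum_j\frac{R_j(T)+U_s}{\gamma},$$
where the sum is over the members of arm $s+1$. Induction from $U_0=0$ gives $U=U_K=o(T^a)$.

Let $x$ and $y$ be the expectations of $n_{ek}/T$ in the two markets. Then $x\to0$ and $1-y=o(T^{a-1})$. The change-of-measure inequality (Garivier et al., 2019) gives
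$$\mathbb E\,n_{ek}\cdot\mathrm{kl}(p,p')\ge\mathrm{kl}(x,y)\ge(1-x)\log\frac1{1-y}-\log2 .$$
Divide by $\log T$, let $T\to\infty$, and then let $a\to0$. ∎

### B.3 Three Markets

Let $K\ge3$, $N=qK$ and $\Delta\le1/16$. Each market below assigns every agent an *own arm*, and this assignment is its stable matching. The following conventions are shared.

- Some arms are *homes*, each with $q$ *explorers*. Some other arms are *contested*.
- An explorer has mean $1/2$ at its own home. Its means at the contested arms are distinct numbers in $[1/2-2\Delta,\,1/2-\Delta]$, one of them equal to $1/2-\Delta$.
- Every other agent has mean $1$ at its own arm. Some of these agents form the set $V$ of *victims*.
- All unspecified means are distinct numbers in $(0,1/8]$. Unspecified parts of rankings are arbitrary.

Each market has gap $\Delta$. Let $F$ be the set of pairs consisting of an explorer and a contested arm. To *raise* such a pair is to change its mean to $1/2+\Delta$.

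In a matching $M$, call $j$ *aggrieved* if $g_j(M)\ge1/4$. Let $x$ count the explorers at contested arms, $b$ the aggrieved agents, and $d$ the victims away from their own arms. For each market we prove that every matching satisfies
$$x\le2b+d.\tag{1}$$
We also prove that raising any pair of $F$ puts it into the stable matching of a market in the relevant class.

#### Market A (SD, $|V|\le K$)

There are $\lfloor K/2\rfloor$ homes and $\lceil K/2\rceil$ contested arms. Each contested arm has $q-1$ *anchors* and one victim. The common ranking lists the anchors, then the explorers, then the victims.

Under SD, the stable matching is obtained by letting agents choose in ranking order. Every agent chooses its own arm. After a pair is raised, its explorer chooses that contested arm, which still has a free seat.

To prove (1), suppose a contested arm holds $x_c\ge1$ explorers. It is then open to every anchor, and at least $x_c$ of its own agents are away. Each of them is an aggrieved anchor or an absent victim. Summing gives $x\le b+d$.

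#### Market B (SD, $|V|=q$)

There are $n=\lfloor(K-1)/2\rfloor$ homes $h_1,\dots,h_n$, with explorer groups $E_1,\dots,E_n$. There are $K-1-n\ge n$ contested arms, each with $q$ *tenants*. The last arm $z$ has $q$ victims.

The common ranking lists $E_1,\dots,E_n$, then the tenants, then the victims. For $i\ge2$, agents in $E_i$ have mean $1$ at $h_{i-1}$. Tenants have mean $1/2$ at $z$.

When $E_i$ chooses, $h_{i-1}$ is already full. So all agents choose their own arms, and a raised explorer chooses its raised arm.

To prove (1), note that some contested arm is open to each explorer, because the other explorers are too few to fill them all. An explorer who is unmatched, or is at an arm with unspecified mean, therefore has gain at least $3/8-1/8$ and is aggrieved.

Within $E_i$, let $p_i$ count the agents away from $h_i$, let $x_i$ count those at contested arms, and let $b_i$ count those who are aggrieved. For $i\ge2$, let $y_i$ count the agents of $E_i$ at $h_{i-1}$, and let $f_i$ count the explorers at $h_{i-1}$ from outside $E_{i-1}\cup E_i$. The latter are aggrieved, so $\sum_if_i\le b$. There are two cases.

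- If $h_{i-1}$ holds $q$ explorers, then $y_i=p_{i-1}-f_i$.
- Otherwise $h_{i-1}$ is open to all of $E_i$. The $q-y_i$ agents of $E_i$ who are elsewhere are aggrieved, so $y_i\ge q-b_i\ge p_{i-1}-b_i$.

In both cases
$$x_i\le p_i-y_i\le p_i-p_{i-1}+b_i+f_i .$$
Together with $x_1\le p_1$, this telescopes to $x\le q+2b$, which proves (1) when $d=q$.

If $d<q$, then $z$ holds a victim and is open to every tenant. At least $x$ tenants are away from their own arms. At most $d$ of them are at $z$, and the rest are aggrieved. Hence $x\le d+b$.

#### Market C ($q\ge2$, $|V|=2$)

There are $\lfloor K/2\rfloor$ homes and contested arms $c_1,\dots,c_L$, where $L=\lceil K/2\rceil$. Arm $c_l$ has $q-2$ anchors and two tenants $u_l,v_l$. For $l<L$, these tenants have mean $1/2$ at $c_{l+1}$. The victims are $u_L$ and $v_L$. The rankings are
$$c_l:\quad\text{own anchors}\succ u_{l-1}\succ v_{l-1}\succ\text{all explorers}\succ u_l\succ v_l\succ\text{the rest},$$
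$$\text{each home}:\quad\text{own explorers}\succ v_L\succ\text{the rest},$$
with $u_0,v_0$ omitted.

*The market satisfies SPC.* Every agent's own arm is its favorite. List the anchors, then the explorers, then $u_1,v_1,\dots,u_L,v_L$, with the members of each arm in that arm's order. Each agent's arm prefers it to all later agents.

*Proof of (1).* At $c_l$, let $a_l$ count its absent anchors and $d_l$ its absent tenants. Let $x_l$ count the explorers it holds and $y_l$ the tenants of $c_{l-1}$ it holds, with $y_1=0$. Capacity gives $x_l\le a_l+d_l-y_l$, so
$$x\le\sum_la_l+\sum_{l<L}(d_l-y_{l+1})+d .$$
An anchor's own arm is always open to it, so absent anchors are aggrieved. The term $d_l-y_{l+1}$ counts the tenants of $c_l$ who are at neither $c_l$ nor $c_{l+1}$. These agents are among the top $q$ of $c_{l+1}$, so that arm is open to them and they are aggrieved. Hence $x\le b+d$.

*Raised markets satisfy the $\tilde\alpha$-condition.* Raise $(e,c_l)$, where $e$ has home $h$. Move $e$ to $c_l$, move $v_i$ to $c_{i+1}$ for $l\le i<L$, and move $v_L$ to $h$. The least preferred members are now:

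- $v_i$ at $c_i$ for $i<l$, and $u_i$ at $c_i$ for $i\ge l$;
- $v_L$ at $h$;
- one of its own explorers at each other home.

Everyone except $v_l,\dots,v_L$ has their favorite arm. For $l\le i<L$, the only arm that $v_i$ prefers to its new one is $c_i$, which is closed to it. Every arm except $h$ is closed to $v_L$. So this matching is stable.

For the left order, take the other homes, then $c_1,\dots,c_L$, then $h$. For the right order, take $h$, then the other homes, then $c_1,\dots,c_L$. We check the right order arm by arm.

- Arm $h$ ranks only its original explorers above $v_L$. None of them is a least preferred member, since $e$ is above $u_l$ at $c_l$.
- Each other home holds its top $q$ agents.
- Each $c_i$ ranks the tenants of later arms below $u_i$ and $v_i$.

### B.4 Proof for Theorem 3

For SD or SPC, use Market A if $K\le q$ and Market B otherwise. Then
$$|V|\le\min\{q,K\}\le\frac{2NK}{N+K^2}.$$
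For the $\tilde\alpha$-condition, use Market C. In every case $|V|\le2NK/\rho_{\mathcal C}$.

The size of $F$ is $q\lfloor K^2/4\rfloor$ or $q\lfloor(K-1)^2/4\rfloor$, and both are at least $NK/9$ for $K\ge3$. Raising a pair has
$$\mathrm{kl}(p,p')\le\frac{(p-p')^2}{p'(1-p')}\le\frac{9\Delta^2}{1/4-\Delta^2}\le37\Delta^2 .$$
Summing Lemma 2 over $F$ gives
$$\liminf_{T\to\infty}\frac{\Delta^2}{\log T}\,\mathbb E\sum_{t\le T}x(M_t)\ge\frac{NK}{333}.$$

A victim never gains over $m^*$ and loses at least $7/8$ whenever it is away. Also $b\le4\sum_jg_j$. By (1),
$$\mathbb E\sum_{t\le T}x(M_t)\le8I(T)+\frac87|V|R(T)\le8NK\left(\frac{I(T)}{NK}+\frac{R(T)}{\rho_{\mathcal C}}\right).$$
The theorem follows because $8\cdot333<3000$. ∎

## C Proof for Uniqueness Conditions

**Lemma 3.** *Let $m$ witness the $\tilde\alpha$-condition, and let $S$ be an initial segment of the left order. Let $M$ be stable for agent rankings that are unchanged for all $m$-members of arms in $S$. Then in $M$ every $a\in S$ holds $q_a$ agents, each ranked at least as high as $w_a$. Moreover, no $m$-member of $a$ is better off in $M$.*

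*Proof.* We use induction along $S$. Let $j$ be an $m$-member of $a$. Any arm $k$ that $j$ prefers to $a$ is earlier in the left order, and $w_k\succ_kj$ by stability of $m$. By induction $M(j)\ne k$, so $j$ is not better off.

If all members stay at $a$, we are done. Otherwise some member $j$ prefers $a$ to $M(j)$. By stability of $M$, arm $a$ holds $q_a$ agents above $j$, and hence above $w_a$. ∎

### C.1 Proof for Lemma 1

Under SD, let the agents choose their favorite available seats in ranking order. This order witnesses SPC.

Under SPC, if $j_s$ prefers $k$ to $m(j_s)$, then all members of $k$ precede $j_s$ and so outrank it at $k$. Thus $m$ is stable. The last member of each arm in the SPC order is its least preferred one. Ordering the arms by their last members gives both a left and a right order.

Finally, assume the $\tilde\alpha$-condition and let $M\ne m$ be stable. Apply Lemma 3 to all arms. In particular $M$ is full. Among the arms whose members change, let $k$ be the last in the right order. Some member leaves $k$ and is worse off, so $k$ is closed to that member, and therefore $w_k$ also leaves. It joins another changed arm $l$, and Lemma 3 gives $w_k\succ_lw_l$. Since $l$ precedes $k$, this contradicts the right order. ∎

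### C.2 Proof for Theorem 1(i)

Fix $h$ and an exposed probe $(e,k)$ of one of its members. Let $r\ge1$ count the members $e'\preceq_ke$ of $h$ for which $(e',k)$ is an exposed probe. Each has $e'\to w_k$, so $\nu(k)\ge r$. We claim that
$$\nu(k)\ge\nu(l)+r\qquad\text{whenever }l\text{ threatens }(e,k).\tag{2}$$

Let $w_l\leadsto i$ with $i\succ_ke$. Then $i\to w_k$, so every agent counted by $\nu(l)$ is counted by $\nu(k)$. None of the $r$ agents $e'$ is counted by $\nu(l)$. Otherwise $e'\leadsto i\succ_ke'$, and $(e',k)$ would not be exposed. This proves (2).

Now let $l$ be a threatening arm, or a dummy with $\nu(l)=\pi(l)=\tau(l)=0$. In both cases $\pi(l)<\pi(k)$, and the number of steps $s$ with $\tau(l)<s\le\tau(k)$ is at least $r+\pi(k)-\pi(l)$. If $(e,k)$ remains unscheduled after such a step, one of two things happened in that step.

- A probe $(e,k')$ with $s\le\tau(k')<\tau(k)$ was scheduled. Since $\tau$ increases strictly with $\pi$, we have $\pi(l)<\pi(k')<\pi(k)$. This happens at most $\pi(k)-\pi(l)-1$ times.
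- A probe $(e',k)$ with $e'\prec_ke$ was scheduled. This happens at most $r-1$ times.

These possibilities cannot account for all the steps. So $(e,k)$ is scheduled at a step $s>\tau(l)$.

The dummy shows that every exposed probe is scheduled. A threatening arm $l$ is used only at steps $s\le\tau(l)$, so it is not a target in the set containing $(e,k)$. Each $B_{h,s}$ is therefore a batch, and there are $\sum_h(q_h+K)=N+K^2$ of them. The singleton plan has at most $NK$ sets. ∎

### C.3 Proof for Theorem 1(ii)

Under the $\tilde\alpha$-condition, the hypothesis says that $m$ is stable, so Lemma 1 applies.

Under SPC, suppose $m\ne m^*$. Let $e$ be the first agent in the SPC order on which they differ, let $P$ be the set of earlier agents, and put $k=m^*(e)$. The two matchings agree on $P$, so $P$ fills neither $k$ nor $m(e)$.

It follows that $m^*$ assigns the arm $m(e)$ to an agent after $e$. By SPC, $\mu_{ek}>\mu_{e,m(e)}$. Likewise $m$ assigns $k$ to an agent after $e$, whom $k$ ranks below $e$. So $(e,k)$ is a probe of $m$.

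If $j\in P$ and $i\to j$, then $i\succ_{m^*(j)}j$, so $i\in P$. Hence no path from $e$ enters $P$. All agents $i\succ_ke$ lie in $P$, so $(e,k)$ is exposed. By part (i) it belongs to the plan, contradicting the hypothesis. ∎

### C.4 Proof for Theorem 1(iii)

Write $m=m^*$, and call the agents appearing in $B$ *probers*.

**Probers obtain their targets under SPC.** Let $Z$ be the set of agents $i$ with $w_l\leadsto i$ for some target $l$ of $B$. Run DA on the modified rankings, one proposal at a time. Call a rejection *bad* if a prober is rejected by its target, or a non-prober outside $Z$ is rejected by its $m$-arm.

Suppose the first bad rejection is that of $j$ by $a$. In either case $j\succeq_aw_a$, and $a$ holds $q_a$ agents above $j$. None of these holders lies in $Z$. If $j$ is a prober, this is because no target threatens its probe. Otherwise, a holder in $Z$ would have an edge to $j$ and put $j$ in $Z$.

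Since no bad rejection has occurred earlier, a non-prober outside $Z$ who has proposed to $a$ is either an $m$-member of $a$ or prefers $a$ to its $m$-arm. In the second case it ranks below $w_a$ by stability, so it is not a holder. Probers have proposed only to their targets. The holders are therefore $m$-members of $a$, apart from at most one prober.

At most $q_a-1$ members rank above $j$. So exactly $q_a-1$ do, and the remaining holder is a prober with target $a$. Targets are distinct, so $j$ is not a prober. Hence $j=w_a$, and $w_a\in Z$ because $a$ is a target. This contradiction shows that no rejection is bad.

**The prober obtains its target under the $\tilde\alpha$-condition.** Let $B=\{(e,k)\}$. Add a copy $e'$ of $e$ that uses the modified ranking and is placed immediately above $e$ by every arm. Run DA first on the original agents, obtaining $m$. Then let $e'$ propose. Arm $k$ accepts it and rejects $w_k$.

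Suppose $w_a$ has just been rejected by $a$. Every arm $l$ before $a$ in the right order is full of agents ranked at least as high as $w_l$, and $w_l\succ_lw_a$. So only a later arm can accept $w_a$. By induction that arm is still unchanged, and it rejects its own least preferred member. The chain thus advances strictly in the right order and never displaces $e'$.

Deleting $e$ does not hurt $e'$, which therefore keeps its top choice $k$. The remaining market is the one defining $M_B$.

**Blocking gains.** The matching $M_B$ is stable for the modified rankings, so every non-prober has gain zero. Let $h$ be the common $m$-arm of the probers, and apply Lemma 3 to the arms before $h$ in the left order. Any arm $a$ that a prober $e$ truly prefers to $h$ is among these arms, and $w_a\succ_ae$ by stability of $m$. So $a$ is closed to $e$ at $M_B$. Therefore $g_e(M_B)\le\mu_{eh}-\mu_{ek}=\Delta_{ek}$ for each $(e,k)\in B$. ∎

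## D More Discussions

**The reading of the $\tilde\alpha$-condition.** Definition 2 of (MO) compares each arm's least preferred member with the first-listed member of every later block. Section 5 of that paper pairs each arm with its least preferred member, and we list blocks accordingly. All markets used in Theorem 3 thus satisfy the formal definition in (MO). Its informal description, in which the first arm holds its $q$ favorite agents, is stricter and excludes some serial dictatorships. We make no lower-bound claim for that narrower class.

**Regret alone.** With equal capacities, rotate $K$ groups of agents through the arms, as in Kong & Li (2024). Stop when the comparisons with threshold $\varepsilon_n$ certify that some full matching is stable, as in Basu (2025). Under uniqueness, the argument of Appendix B.1 shows that this returns $m^*$ within $17\log T/\Delta^2$ rotations, except with probability at most $2NK^2/T$. This gives the $O(K)$ column of the table for the gap used here.

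**The choice of gap.** In our hard markets, each explorer has $\Theta(K)$ arms within $2\Delta$ of its stable arm, so $\delta=O(\Delta/K)$. Theorem 3 concerns the gap $\Delta$ of (MO). It is consistent with bounds that have fewer factors of $N$ or $K$ but are expressed in terms of $\delta$.
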